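# Iterative Algorithms of Every Order for Pseudocontractions and the Split Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa's step, the usual tool for Lipschitzian pseudocontractions, is an explicit Runge–Kutta step. We ask which explicit Runge–Kutta schemes converge weakly for every Lipschitzian pseudocontraction of a Hilbert space that has a fixed point, when the constant step size is restricted only by the scheme and the Lipschitz constant. For a scheme without redundant stages, two conditions are necessary: its weights are nonnegative, and it damps slow plane rotations. These conditions are not sufficient, as Butcher's fifth-order formula shows. They are, however, exactly the conditions under which the scheme can be made convergent by corrections of arbitrarily high order. Hence convergent explicit schemes of every order exist. With a regularization term, they give strongly convergent algorithms for the solvable split common fixed point problem.

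## 1. Introduction

Let $\mathbb H_1,\mathbb H_2$ be real Hilbert spaces and let $A:\mathbb H_1\to\mathbb H_2$ be bounded and linear.

**Problem 1.** The split common fixed point problem: given $S:\mathbb H_1\to\mathbb H_1$ and $T:\mathbb H_2\to\mathbb H_2$, find a point of
$$\Gamma=\{x\in \operatorname{Fix}(S): Ax\in\operatorname{Fix}(T)\}.\tag{1}$$

Censor and Segal [1] solved this problem for directed operators, and Moudafi [2] for demicontractive ones. Yao, Rafiq, Kang and Zhu [3] reached Lipschitzian pseudocontractions. Their shrinking projection algorithm replaces $T$, and likewise $S$, by Ishikawa's step [4]
$$x\mapsto(1-\tau)x+\tau T\big((1-\sigma)x+\sigma Tx\big).\tag{2}$$
The inner evaluation matters, since Mann's iteration can fail for this class [5].

Put $F=h(I-T)$. With $h=\tau(1+\sigma)$, step (2) is an instance of the explicit *scheme*
$$y_n^i=x_n-\sum_{j<i}a_{ij}Fy_n^j\quad(1\le i\le s),\qquad x_{n+1}=x_n-\sum_{i=1}^s b_iFy_n^i,\tag{3}$$
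whose real *weights* $b_i$ add up to $1$. Noor's three-step process [6] with constant parameters, the unconstrained extragradient method [7], and all consistent explicit Runge–Kutta methods for $x'=Tx-x$ have this form.

**Problem 2.** Which schemes (3) converge for every $L$-Lipschitzian pseudocontraction with a fixed point, once $h(1+L)$ is below a constant depending only on the scheme?

For linear operators, stability has been analyzed by Sun and Shu [8] and by Tadmor [9]. For nonlinear operators, the theory of algebraic stability [10] covers only implicit methods. The contractivity theory of explicit methods [11] assumes that an Euler step is nonexpansive, and it stops at order four. Ranocha [12] obtained first-order explicit schemes that do not increase the distance to a fixed point, which is also the property used in [3]. Ranocha and Ketcheson [13] gave examples of orders two and three, under a definition that lets the step bound depend on the operator and the starting point.

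A new difficulty appears at order five. With $c_i=\sum_j a_{ij}$, the order conditions then give
$$\sum_i b_i\Big(\tfrac12c_i^2-\sum_j a_{ij}c_j\Big)^2=0.$$
The bracket is nonzero at the first stage with $c_i\ne0$, so some weight is zero or negative. To our knowledge, no scheme (3) of order above four was known to have the property in Problem 2.

We show that negative weights always destroy this property, once redundant stages are removed. This applies to the fifth-order formulas of Fehlberg and of Dormand and Prince [14]. Zero weights can destroy it too. However, every scheme with nonnegative weights that damps slow rotations can be repaired, by a correction that has arbitrarily high order and vanishes for affine operators. This settles Problem 2 up to such corrections and shows that there is no order barrier. We then return to Problem 1.

## 2. Definitions and Lemmas

Throughout, $\mathbb H$ is a real Hilbert space, and operators are defined on the whole space.

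**Definition 3.** An operator $F$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. An operator $T$ is *pseudocontractive* if $I-T$ is monotone.

**Definition 4.** A scheme is *convergent* if there is $q_0>0$ such that, for every $\mathbb H$ and every monotone $q_0$-Lipschitzian $F$ with a zero, every orbit $\{x_n\}$ of (3) converges weakly to a zero of $F$. It is *divergent* if, for every $q>0$, some monotone $q$-Lipschitzian $F$ on $\ell^2$ with $F0=0$ has an unbounded orbit.

Taking $T=I-F/h$ shows that a divergent scheme fails for every step size $h>0$ and every $L>1$.

**Definition 5.** A scheme is *reduced* if $b_s\ne0$ and, whenever $i\ne j$, we have $y_0^i\ne y_0^j$ for some function $F:\mathbb R\to\mathbb R$ and some $x_0$. Two schemes *agree to order $p$* if, for every smooth $G:\mathbb R^d\to\mathbb R^d$ and every starting point, their steps with $F=hG$ differ by $O(h^{p+1})$. A scheme has *order $p$* if it agrees in this sense with the flow of $x'=-Gx$.

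Two stages that coincide for all scalar functions coincide in every space, as one sees by applying a linear functional that is injective on the set of stage points. Merging such stages and deleting unused last stages therefore reduces any scheme without changing its orbits (compare [15]).

Let $M=(a_{ij})$, a nilpotent matrix, and define the polynomials
$$P(z)=(I-zM)^{-1}\mathbf 1,\qquad R(z)=1+zb^TP(z),\qquad \ell(z)^T=b^T(I-zM)^{-1}.$$
Then $P_i(0)=1$ and $\ell_i(0)=b_i$. If the values used in one step from $x$ are $-zy^i+d^i$, the stages and the result are
$$y=P(z)x-M(I-zM)^{-1}d,\qquad x^+=R(z)x-\sum_i\ell_i(z)d^i.\tag{4}$$
Here $z$ may be a number or a linear operator. We call $\ell_i$ the *influence* of stage $i$.

Since $|R(\mathrm it)|^2$ is a nonconstant even polynomial, there are $\kappa\ne0$ and $1\le m\le\deg R$ with
$$|R(\mathrm it)|^2=1-\kappa t^{2m}+O(t^{2m+2}).\tag{5}$$
The scheme damps slow rotations precisely when $\kappa>0$.

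For sequences on $\mathbb Z$, let $(Eu)_n=u_{n+1}$ and $\Delta=E-I$. A *filter* is a real Laurent polynomial in $E$. Its adjoint, marked by $*$, is obtained by replacing $E$ with $E^{-1}$. The symbol $O(\Delta^j)$ denotes a filter divisible by $\Delta^j$. We write $(u\mid v)=\sum_n\langle u_n,v_n\rangle$ when one factor has finite support, and $\|u\|_2^2=(u\mid u)$.

Let $\zeta(w)=w+\cdots$ be the power series with $R(\zeta(w))=1+w$. Let $Z$ be its Taylor polynomial of degree $2m+1$, evaluated at $\Delta$. Thus
$$R(Z)-E=O(\Delta^{2m+2}).\tag{6}$$
Filters also act on polynomials in an integer variable, and $Z$ lowers their degree.

**Definition 6.** An *obstruction* for a scheme is a nonzero tuple $(\psi_1,\dots,\psi_s)$ of real polynomials of degree less than $m$ such that

- (O1) $(P_i(Z)\psi_i)(0)=0$ for all $i$;
- (O2) $(P_j(Z)\psi_i)(k)+(P_i(Z)\psi_j)(-k)\ge0$ for all $i,j$ and all $k\in\mathbb Z$;
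- (O3) $\sum_i\ell_i(-Z)\psi_i$ is a nonnegative constant.

In the proof below, (O2) is the limiting form of monotonicity, and the constant in (O3) is the energy that the nonlinearity feeds into an orbit.

**Lemma 7** (see [16]). *Let $F$ be continuous and monotone.*

1. *If $x_n\rightharpoonup x$ and $Fx_n\to0$, then $Fx=0$.*
2. *If $F$ has a zero, $Fx_n\to0$, and $\|x_n-x^\dagger\|$ converges for every zero $x^\dagger$, then $x_n$ converges weakly to a zero.*

The next lemma says that a monotone operator is nearly affine wherever its monotonicity is nearly an equality. Its averaging argument is that of the transportation formula in [17].

**Lemma 8.** *Let $\alpha_1,\dots,\alpha_r$ have sum zero. There is $C$, depending only on these numbers, such that for every monotone $q$-Lipschitzian $F$ and all points $y_a$,*
$$\Big\|\sum_a\alpha_aFy_a\Big\|^2\le Cq^2\Big\|\sum_a\alpha_ay_a\Big\|^2+Cq\sum_{a,a'}\langle Fy_a-Fy_{a'},y_a-y_{a'}\rangle .$$

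*Proof.* For a probability vector $\lambda$, put $\bar y=\sum\lambda_ay_a$, $\bar f=\sum\lambda_aFy_a$ and
$$V=\tfrac12\sum\lambda_a\lambda_{a'}\langle Fy_a-Fy_{a'},y_a-y_{a'}\rangle.$$
For every $u$,
$$0\le\sum_a\lambda_a\langle Fy_a-F(\bar y+u),y_a-\bar y-u\rangle\le V+\langle F\bar y-\bar f,u\rangle+q\|u\|^2.$$
Taking $u=(\bar f-F\bar y)/(2q)$ gives $\|\bar f-F\bar y\|^2\le4qV$. Apply this to the normalized positive and negative parts of $\alpha$, and use the Lipschitz condition between the two barycenters. ∎

**Lemma 9.** *We have $Z+Z^*=\kappa(\Delta^*\Delta)^m+O(\Delta^{2m+2})$. If $u_n=u_-$ for $n\ll0$ and $u_n=u_+$ for $n\gg0$, then*
$$2(Zu\mid u)=\|u_+\|^2-\|u_-\|^2+\kappa\|\Delta^mu\|_2^2+O\big(\|\Delta^{m+1}u\|_2^2\big).$$

*Proof.* Write $\zeta(e^{\mathrm i\theta}-1)=\xi+\mathrm it$. As $\theta\to0$, we have $t\sim\theta$ and
$$0=\log|R(\xi+\mathrm it)|=\log|R(\mathrm it)|+\xi(1+o(1)).$$
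Hence $2\xi\sim\kappa\theta^{2m}$. The first claim follows because $Z+Z^*$ is a polynomial in $\Delta^*\Delta$.

Write $Z=\sum z_lE^l$, so that $\sum lz_l=1$. Telescoping gives $((E^l-E^{-l})u\mid u)=l(\|u_+\|^2-\|u_-\|^2)$. This evaluates the contribution of $Z-Z^*$, and summation by parts evaluates that of $Z+Z^*$. ∎

To construct counterexamples, we prescribe an orbit first and find the operator afterwards. Fix $q>0$ and a skew-adjoint operator $J$ with $\|J\|\le q$. A *formal orbit* is a family $x_n,y_a,g_a$, with $a=(i,n)$, that satisfies (3) when $Fy_a$ is replaced by $Jy_a+g_a$. The *time* of $a$ is $\tau_a=n+c_i$. We add an index $\infty$, with infinite time and $y_\infty=g_\infty=0$. The *slack* of two indices is
$$\langle g_a-g_{a'},y_a-y_{a'}\rangle-q^{-1}\|g_a-g_{a'}\|^2.$$
Slacks add under orthogonal sums of formal orbits, and they scale quadratically.

**Lemma 10.** *A formal orbit whose slacks are all nonnegative is an orbit of a monotone $2q$-Lipschitzian operator that vanishes at $0$.*

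*Proof.* The map $y_a\mapsto y_a-2g_a/q$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [18], it extends to a nonexpansive map $U$ of the whole space. Take $F=J+\frac q2(I-U)$. ∎

**Lemma 11.** *Let the scheme be reduced.*

1. *For some real polynomial $F=\varphi$ and some $x_0$, the points $y_0^1,\dots,y_0^s$ are distinct.*
2. *There is a finitely supported formal orbit in $\mathbb R$, indexed by $n\in\mathbb Z$ and with $J=0$, in which indices of equal time have nonnegative slack. Distinct indices $(i,0)$ and $(j,n)$ of equal time, with $n\ge0$, have positive slack.*

*Proof.* Let $\varphi$ range over the polynomials of degree at most $s$. Stage points are polynomial functions of $(\varphi,x_0)$. By interpolation, no difference $y_0^i-y_0^j$ with $i\ne j$ vanishes identically. This proves the first claim.

Starting from distinct stage points, change the value of $\varphi$ at $y_0^s$ so that $x_1$ differs from all of them. This is possible since $b_s\ne0$. Prescribe the value $0$ at $x_1$ and interpolate. All later stage points now equal $x_1$. Thus $y_0^i-y_n^j$ does not vanish identically for $n\ge1$ either.

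Fix an integer $\Pi>2\max|c_i|$. Consider the formal orbit that equals $w$ in the far past and has $g_a=\varphi(y_a)$ for $|\tau_a|\le2\Pi$, and $g_a=0$ otherwise. Its steps $0,\dots,\Pi$ are true steps for $\varphi$. The polynomial map $(\varphi,w)\mapsto(\varphi,x_0)$ is a local diffeomorphism at $\varphi=0$, where $x_0=w$. So the differences $y_0^i-y_n^j$, with $0\le n\le\Pi$ and $(j,n)\ne(i,0)$, are nonzero polynomials in $(\varphi,w)$.

Choose $(\varphi,w)$ outside their zero sets, and so close to $(\frac q2\,\mathrm{id},0)$ that all $y_a$ lie in $[-1,1]$ and $0<\varphi'<q$ there. The slack conditions follow.

To obtain finite support, start from $0$ and put $g_a=-w$ when $\tau_a$ lies in a half-open unit interval far to the left. Each stage number occurs there exactly once, so the orbit moves from $0$ to $w$. Return to $0$ in the same way far to the right. Indices of equal time in these intervals have zero slack. ∎

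## 3. Main Results

We begin with the correction. Let a scheme have $b\ge0$, $\kappa>0$ and $m\ge3$. Fix an integer $p\ge1$, distinct numbers $t_0,\dots,t_p\in[0,\frac12]$, and numbers $\beta_r$ such that $\sum_r\beta_rg(t_r)=g(1)$ for all polynomials $g$ of degree at most $p$. For $K\ge1$, put
$$\alpha=K^{-1/2},\qquad Q(z)=\sum_{0\le2j<m}\frac{(Kz)^{2j}}{2^jj!},\qquad \alpha\,\frac{Q(z)-1}{z}=\sum_{k=0}^{m-2}\gamma_kz^k.$$

The largest degree among $P_1,\dots,P_i$ grows by at most one with $i$, and it reaches at least $\deg R-1\ge m-1$. So every degree below $m$ occurs, and we can choose numbers $\pi_i$ with $Q(z)=1+z\sum_i\pi_iP_i(z)$.

**Algorithm 12.** Given $x$, compute the stages $y^1,\dots,y^s$ of the given scheme, and then
$$\begin{aligned}
\bar y&=x-\sum_i\pi_iFy^i,\\
e&=\sum_i\Big[Fy^i-\sum_r\beta_rF\big(\bar y+t_r(y^i-\bar y)\big)\Big],\\
v_{m-2}&=\gamma_{m-2}e,\qquad v_{k-1}=\gamma_{k-1}e+F\bar y-F(\bar y+v_k)\quad(k=m-2,\dots,1),\\
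x^+&=x-\sum_{i:\,b_i>0}b_iF(y^i+v_0).
\end{aligned}\tag{7}$$

This is again a scheme of the form (3) with nonnegative weights. The point $\bar y$ imitates an average of the orbit over about $K$ steps. The vector $e$ measures how much the stage values differ from their extrapolations from that average.

**Theorem 13.** *Let a reduced scheme be given, with $\kappa$ and $m$ as in (5).*

**(a)** *If $\kappa<0$ or some weight is negative, the scheme is divergent. Moreover, for some $p$, no convergent scheme agrees with it to order $p$.*

**(b)** *If $\kappa>0$, $b\ge0$, and either $m\le2$ or no weight is zero, the scheme is convergent.*

**(c)** *If $\kappa>0$, $b\ge0$ and $m\ge3$, then for every $p$ and all sufficiently large $K$, Algorithm 12 is convergent. It agrees with the given scheme to order $p$ and coincides with it for affine $F$.*

*In particular, $b\ge0$ and $\kappa>0$ hold if and only if, for every $p$, some convergent scheme agrees with the given one to order $p$.*

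*Proof.* There are six steps, and the first four do not use reducedness:

- (i) a scheme with $\kappa>0$ and no obstruction satisfies an energy inequality;
- (ii) if also $b\ge0$, it is convergent;
- (iii) the schemes in (b) have no obstruction;
- (iv) Algorithm 12 has the stated accuracy, and it has no obstruction for large $K$;
- (v) the schemes in (a) are divergent;
- (vi) they cannot be repaired to arbitrarily high order.

***Proof of (i).*** We find $\delta,C>0$ such that, for every monotone $q$-Lipschitzian $F$ with $q\le\delta$, every $x^\dagger\in\mathbb H$ and every $N\ge1$,
$$\begin{aligned}\|x_N-x^\dagger\|^2&+2\sum_{n=0}^{N-1}\sum_ib_i\langle Fy_n^i,y_n^i-x^\dagger\rangle+\delta\sum_{n=0}^{N-m}\|\Delta^mx_n\|^2\\&\le\|x_0-x^\dagger\|^2+CB,\end{aligned}\tag{8}$$
where $B=\|Fx_0\|^2+\|Fx_N\|^2$. Translate so that $x^\dagger=0$. Constants in this step depend only on the scheme and, where indicated, on an integer $k$.

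For small $q$, (3) gives
$$\|Fy_n^i-Fx_n\|+\|Fx_{n+1}-Fx_n\|\le Cq\|Fx_n\|.\tag{9}$$
So consecutive residuals are comparable in both directions.

Put $f_n^i=Fy_n^i$ for $0\le n<N$, and $f_n^i=0$ otherwise. Redefine $x$ and $y$ outside this range so that $\Delta x=-b^Tf$ and $y=\mathbf1x-Mf$ on all of $\mathbb Z$. Then $x$ equals $x_0$ on the left and $x_N$ on the right. Introduce the finitely supported sequences
$$d=f+Zy,\qquad v=(I-ZM)^{-1}d.$$
By (4) and (6),
$$y=P(Z)x-Mv,\qquad f=-ZP(Z)x+v,\qquad \ell(Z)^Td=b^Tv=O(\Delta^{2m+2})x.\tag{10}$$
Define
$$\psi_i(k)=\big(d^i\mid P_i(Z)x-E^kx\big),\qquad \Theta=\sum_ib_i\big(d^i\mid P_i(Z)x\big),$$
$$\Lambda=\|\Delta^mx\|_2^2+\sum_i\sum_{k=0}^{m-1}|\psi_i(k)|,\qquad \varepsilon^2=\sum_i\|v^i\|_2^2+\|\Delta^{m+1}x\|_2^2.$$
The functions $\psi_i$ satisfy (O1) exactly. Since $\|d^i\|_2\le C\varepsilon$, we also have
$$|\Delta^m\psi_i(k)|\le C\varepsilon\sqrt\Lambda,\qquad\text{and hence}\qquad|\psi_i(k)|\le C_k(\Lambda+\varepsilon^2).\tag{11}$$

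*Monotonicity.* Let $u=y^i-E^ky^j$ and $\phi_{ij}(k)=(f^i-E^kf^j\mid u)$. Each term of this sum involves a window of $|k|+1$ consecutive indices. It is nonnegative if the window lies in $[0,N-1]$, and zero if the window misses that interval. By (9), the remaining terms total $O_k(B)$. Thus $\phi_{ij}(k)\ge-C_kB$.

By (10), $u$ is the sum of $O(\Delta)x$ and filters applied to the $v^l$. Lemma 9 therefore gives $(Zu\mid u)=O_k(\varepsilon^2)$. Inserting $f^i-E^kf^j=d^i-E^kd^j-Zu$ and using (10) again, we obtain
$$-C_kB\le\phi_{ij}(k)=(P_j(Z)\psi_i)(k)+(P_i(Z)\psi_j)(-k)+O_k(\varepsilon^2).\tag{12}$$

*Smallness of $\varepsilon$.* Let $W$ be a fixed row of $s$ filters whose coefficients add up to zero. Apply Lemma 8 to every window inside $[0,N-1]$, and treat the other windows as above. With (11) and (12), this gives
$$\|Wf\|_2^2\le Cq^2\|Wy\|_2^2+Cq(\Lambda+\varepsilon^2)+CB.$$
We use two kinds of rows.

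- For $W=\Delta^mb^T$, we have $Wf=-\Delta^{m+1}x$.
- Choose a polynomial $r_i$ with $r_i(z)\,b^TP(z)=P_i(z)+O(z^m)$, so that $r_i(0)=1$. For $Wf=f^i-r_i(Z)b^Tf$, (10) gives $Wf=v^i+O(\Delta^{m+1})x$.

In both cases, (10) gives $\|Wy\|_2^2\le C(\Lambda+\varepsilon^2)$. Consequently, for small $q$,
$$\varepsilon^2\le C(q\Lambda+B).\tag{13}$$

*Energy.* By (10) and summation by parts, for every $k$,
$$\sum_i(\ell_i(Z^*)\psi_i)(k)=\Theta-\big(\ell(Z)^Td\mid E^kx\big)=\Theta+O(\varepsilon^2).\tag{14}$$
Next, insert $f^i=d^i-Zy^i$ into $(f^i\mid y^i)$. Use Lemma 9, together with $\|\Delta^my^i-\Delta^mx\|_2\le C\varepsilon$. The result is
$$\Xi:=\|x_N\|^2-\|x_0\|^2+2\sum_ib_i(f^i\mid y^i)=2\Theta-\kappa\|\Delta^mx\|_2^2+O(\varepsilon\sqrt\Lambda+\varepsilon^2).\tag{15}$$
In particular, $|\Xi|\le C(\Lambda+B)$.

We claim that, for some $\delta>0$, the conditions $q\le\delta$ and $B\le\delta\Lambda$ imply $\Xi\le-\delta\Lambda$. Suppose not. After rescaling by $F\mapsto rF(\cdot/r)$, there is a sequence of examples with
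$$\Lambda=1,\qquad q\to0,\qquad B\to0,\qquad\liminf\Xi\ge0.$$
By (13), $\varepsilon\to0$. Pass to a subsequence along which $\Theta$, $\|\Delta^mx\|_2$ and every $\psi_i(k)$ converge.

By (11), the limits of the $\psi_i$ are polynomials of degree less than $m$. They satisfy (O1), and (12) gives (O2). On such polynomials $Z^*=-Z$, by Lemma 9. So (14) shows that $\sum_i\ell_i(-Z)\psi_i$ is the constant $\lim\Theta$. By (15),
$$2\lim\Theta\ge\kappa\lim\|\Delta^mx\|_2^2\ge0,$$
which gives (O3). Since there is no obstruction, all the limit polynomials vanish. Then $\lim\Theta=0$, and so $\|\Delta^mx\|_2\to0$. This contradicts $\Lambda=1$ and proves the claim.

If instead $B>\delta\Lambda$, then $|\Xi|+\Lambda\le CB$. In both cases $\Xi+\delta\Lambda\le CB$, which implies (8).

***Proof of (ii).*** Let $Fx^\dagger=0$. The double sum in (8) is nonnegative, and $\|Fx\|\le q\|x-x^\dagger\|$. For small $q$ we can absorb $B$ and obtain
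$$\|x_N-x^\dagger\|^2+\sum_{n=0}^{N-1}\sum_ib_i\langle Fy_n^i,y_n^i-x^\dagger\rangle+\delta\sum_{n=0}^{N-m}\|\Delta^mx_n\|^2\le2\|x_0-x^\dagger\|^2.\tag{16}$$
So the orbit is bounded and $\Delta^mx_n\to0$.

A bounded sequence with $\Delta^2u_n\to0$ has $\Delta u_n\to0$, because $u_{n+k}-u_n=k\Delta u_n+o(1)$ for every $k$. Repeating this argument gives $\Delta x_n\to0$, and (9) then gives $Fx_n\to0$.

Finally, apply (8) to the orbit starting at $x_k$. It yields
$$\limsup_N\|x_N-x^\dagger\|^2\le\|x_k-x^\dagger\|^2+C\|Fx_k\|^2.$$
Hence $\|x_n-x^\dagger\|$ converges, and Lemma 7 applies.

***Proof of (iii).*** Suppose that $b\ge0$ and that there is an obstruction. Let $\nu$ be its largest degree, and let $\lambda_i$ be the coefficient of $k^\nu$ in $\psi_i$. By (O1), $\nu\ge1$. Leading coefficients in (O3) and (O2) give
$$\sum_ib_i\lambda_i=0,\qquad\big(\lambda_i+(-1)^\nu\lambda_j\big)k^\nu\ge0\quad(k\in\mathbb Z).$$
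If $\nu$ were odd, all $\lambda_i$ would be equal, and hence zero. So $\nu$ is even, $m\ge3$, and all $\lambda_i\ge0$. Some $\lambda_i$ is positive, and its weight must be zero. This proves (b).

***Proof of (iv).*** For affine $F$, we have $e=0$ and all $v_k=0$. Thus (7) coincides with the given scheme, and it has the same $R$, $m$, $\kappa$ and $Z$. For $F=hG$ with smooth $G$, we have $y^i-\bar y=O(h)$. The extrapolation then gives $e=O(h^{p+2})$ and $v_0=O(h^{p+2})$, so the schemes agree to order $p$.

We call the stages $y^i$ *outer*, the stages $y^i+v_0$ *final*, and the others *inner*. Taking $Fy=-zy$ and perturbing one value at a time gives their polynomials:

| Stage $a$ | $P_a$ | Influence |
|---|---|---|
| $y^i$ | $P_i$ | $\ell_i-b_i-\alpha(Q-1)$ |
| $\bar y+t_r(y^i-\bar y)$ | $t_rP_i+(1-t_r)Q$ | $\alpha\beta_r(Q-1)$ |
| $\bar y$ | $Q$ | $-(z+\dots+z^{m-2})$ |
| $\bar y+v_k$, $k\ge1$ | $Q$ | $z^k$ |
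| $y^i+v_0$ | $P_i$ | $b_i$ |

Regard polynomials of degree less than $m$ as functions of $\tau=k/K$, and fix a norm on them in this variable. Constants below do not depend on $K$. On this space $KZ=\partial_\tau+O(1/K)$, and $1/K=\alpha^2$. Hence
$$P_i(Z)=I+O(\alpha^2),\qquad Q(\pm Z)=\mathcal G+O(\alpha^2),\tag{17}$$
where $\mathcal G=\exp(\partial_\tau^2/2)$ is convolution with the standard Gaussian density.

Let $(\psi_a)$ satisfy (O1)–(O3). Write $\psi_i$ for the outer polynomials and $\chi_i$ for the final ones, and put
$$\Omega=\sum_i\|\psi_i\|,\qquad\omega=\sum_{i:\,b_i>0}\|\chi_i\|.$$
There are $c,C>0$ such that, for large $K$, every stage $a$ and every $t\in[0,\frac12]$,
$$t\psi_a(0)+(1-t)(\mathcal G\psi_a)(0)\ge c\|\psi_a\|-C\omega,\tag{18}$$
$$\omega\le C\Big\|\partial_\tau\sum_ib_i\chi_i\Big\|.\tag{19}$$

If (18) failed, there would be examples with $K\to\infty$, $\|\psi_a\|=1$ and $\omega\to0$, in which the left side has a nonpositive limit. Apply (O2) to $a$ and a final stage. It shows that a limit of $\psi_a$ is nonnegative on $\mathbb R$. Its Gaussian mean is then positive, a contradiction.

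If (19) failed, we would similarly obtain limit polynomials $\chi_i$, not all zero, with
$$\chi_i(0)=0,\qquad\chi_i(\tau)+\chi_j(-\tau)\ge0,\qquad\sum_ib_i\chi_i=0.$$
The middle expressions, averaged with the positive weights $b_ib_j$, give zero. So each of them vanishes. Averaging over $j$ alone now gives $\chi_i=0$, again a contradiction.

For an inner stage, (O1) and (17) make the left side of (18) $O(\alpha^2\|\psi_a\|)$ for a suitable $t$. Hence $\|\psi_a\|\le C\omega$ for all inner stages. By the table, the constant polynomial in (O3) equals
$$\sum_ib_i\chi_i-\alpha(\mathcal G-I)\sum_i\psi_i+O(\alpha^2\Omega+\alpha\omega).\tag{20}$$

The derivative of (20) vanishes. So (19) gives $\omega\le C\alpha(\Omega+\omega)$, and thus $\omega\le C\alpha\Omega$ for large $K$. By (O1), $\psi_i(0)=O(\alpha^2\Omega)$ and $\chi_i(0)=O(\alpha^2\omega)$. Evaluate (20) at $0$ and use (18) with $t=0$:
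$$0\le-c\alpha\Omega+C\alpha^2\Omega.$$
For large $K$ this forces $\Omega=0$. Then $\omega=0$, and the inner polynomials vanish as well. So there is no obstruction, and (c) is proved.

***Proof of (v).*** If $\kappa<0$, multiplication by $\mathrm it$, with $t\ne0$ small, has unbounded orbits. Suppose that $\kappa>0$ and that some weight is negative. Fix $q>0$ and put
$$\eta_n=\frac1{(n+2)\log(n+2)}.$$
We build three formal orbits. Below, $a=(i,n)$ and $a'$ are distinct indices, where $a'=(j,n')$ with $n'\ge n$, or $a'=\infty$.

*An unbounded orbit with all slacks at least $-C\eta_n^2$.* Since the weights have both signs, there are $\omega_i\ge1$ with $\sum b_i\omega_i=0$. In $\mathbb R^2$, with $J=0$, put
$$r_0=1,\qquad r_{n+1}=r_n+\frac{\eta_n}{r_n},\qquad x_n=(1,r_n),\qquad g_a=\Big(\omega_i\eta_n,-\frac{\eta_n}{r_n}\Big).$$
This defines a formal orbit with $y_a=x_n+O(\eta_n)$. It is unbounded, because $r_{n+1}^2\ge r_n^2+2\eta_n$. As $r_n$ increases and $\eta_n/r_n$ decreases, $\langle g_a-g_{a'},x_n-x_{n'}\rangle\ge0$. Also $\langle g_a,x_n\rangle=(\omega_i-1)\eta_n\ge0$. The bound on the slacks follows.

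*An orbit that separates indices of equal time.* For each $k\ge0$, shift the formal orbit of Lemma 11 by $k$ steps, multiply it by $\eta_k$, and place it in the $k$th coordinate of $\ell^2$. Restrict to $n\ge0$. All points and values at step $n$ are $O(\eta_n)$, so every slack is at least $-C\eta_n^2$. If $\tau_a=\tau_{a'}$, every coordinate contributes nonnegatively, and coordinate $n$ contributes at least $c\eta_n^2$.

*An orbit that separates indices of different times.* For every large $l$, put $\theta=2^{-l}$ and $z=\mathrm i\theta-\theta^2$. In a copy of $\mathbb C$, take
$$J=-\mathrm i\theta,\qquad y_a=l^{-1}P_i(z)R(z)^n,\qquad g_a=\theta^2y_a.$$
This coordinate has slack at least $\frac12\theta^2|y_a-y_{a'}|^2$. Moreover,
$$-C\theta^2\le\log|R(z)|\le-\tfrac12\theta^2,\qquad\arg R(z)=\theta+O(\theta^2),\qquad\log P_i(z)=\mathrm ic_i\theta+O(\theta^2).$$
The orthogonal sum over $l$ exists, and its slacks are nonnegative. We show that they are at least $c\eta_n^2$ when $\tau_a\ne\tau_{a'}$. Put $\nu=n+2$, and let $C_1$ be a large constant.

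If $a'=\infty$ or $n'\ge C_1\nu$, use a coordinate with $\theta\asymp\nu^{-1/2}$. Then $|y_a|\ge c/\log\nu$ and $|y_{a'}|\le|y_a|/2$, which suffices.

Otherwise, $D=|\tau_a-\tau_{a'}|$ satisfies $c(1+n'-n)\le D\le C\nu$. Use a coordinate with $\theta$ within a factor of two of $c_0\min(\nu^{-1/2},D^{-1})$, where $c_0$ is small. Then $|y_a|\ge c/\log\nu$, and the angle between $y_a$ and $y_{a'}$ is $\theta D(1+O(\theta))\le1$. The slack is therefore at least $c(\theta^2D/\log\nu)^2$. Since $\theta^2D\ge c/\nu$, this again suffices.

Now multiply the second formal orbit by a large constant and the third by a still larger one. The orthogonal sum of all three is unbounded and has nonnegative slacks. Since $q$ was arbitrary, Lemma 10 proves divergence.

***Proof of (vi).*** Suppose that a convergent scheme, marked by hats, agrees with the given one to order $p$. We may reduce it, and then (v) gives $\hat b\ge0$ and $\hat\kappa>0$. If $p\ge2m$, then $\hat R=R+O(z^{2m+1})$, so $\kappa=\hat\kappa>0$.

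Suppose that $b_i<0$. Take $\varphi$ and $x_0$ from the first part of Lemma 11. The stages $y^j(h)$ for $F=h\varphi$ are distinct polynomials in $h$. For any polynomial $g$, applying both schemes to $G(w,t)=(\varphi(w),g(w))$ gives
$$\sum_jb_jg(y^j(h))=\sum_j\hat b_jg(\hat y^j(h))+O(h^p).$$
By linearity, this also holds for $g(w)=\prod_{j\ne i}(w-y^j(h))^2$. The sum on the right is then nonnegative. The left side is a fixed nonzero polynomial in $h$ that is negative for small $h>0$. This is impossible for large $p$, and the theorem is proved. ∎

**Corollary 14.** *Convergent explicit schemes of every order exist.*

*Proof.* Fix $m\ge3$. Take a quadrature rule on $[0,1]$ with positive weights $b_j$ and nodes $c_j$ that is exact in degree $2m$. Explicit Runge–Kutta methods of all orders exist [14]. Use one to compute approximations $Y_j$ to the flow at the times $c_jh$, with error $O(h^{2m+1})$. Put
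$$u_1=-Fx,\qquad u_{k+1}=Fx-F(x+u_k),\qquad x^+=x-\sum_jb_jF\big(Y_j+(-1)^{m+1}u_{2m-1}\big).$$
This scheme has nonnegative weights. Since $u_k=O(h^k)$, it has order $2m-1$. Also
$$R(z)=e^z+(-1)^{m+1}z^{2m}+O(z^{2m+1}),$$
so (5) holds with $\kappa=2$. Reduce the scheme and apply Theorem 13(c) with $p=2m-1$. ∎

The correction cannot be omitted in general. The next theorem concerns the simplifying assumption commonly used to construct methods of order five and higher [14].

**Theorem 15.** *Let an $s$-stage scheme have order at least five, $\deg R=s$ and $b_1\ne0$. Suppose that $\sum_ja_{ij}c_j=c_i^2/2$ for all $i\ge3$. Then the scheme is divergent.*

*Proof.* The coefficient of $z^s$ in $R$ is $b_sa_{s,s-1}\cdots a_{21}\ne0$. So $\deg P_i=i-1$, the scheme is reduced, $c_2\ne0$, and $\ell_2\not\equiv0$. By Theorem 13(a), we may assume $b\ge0$ and $b_1>0$.

The order conditions give $b^TM^k(c^2/2-Mc)=0$ for $k=0,1,2$, where $c^2=(c_i^2)$. Only the second entry of $c^2/2-Mc$ is nonzero. Hence
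$$\ell_2(z)=O(z^3),\qquad R(z)=e^z+O(z^6).\tag{21}$$

Fix a small $\mu>0$ with $\ell_2(-\mu)\ne0$ and $R(-\mu)<1$. Let $\theta\to0^+$, $\lambda=\theta^{9/2}$ and $\gamma\in[0,2\lambda]$. On $\mathbb C\times\mathbb R$, let
$$\mathcal C=\{(u,t):|u|\le t\},\qquad (D_1,D_2)=I-\operatorname{proj}_{\mathcal C},\qquad\rho=\operatorname{dist}(\cdot,\mathcal C).$$
With these functions evaluated at $(u,t)$, define on $\mathbb C\times\mathbb R^3$
$$F(u,t,w,v)=\Big((\lambda-\mathrm i\theta)u+\mu D_1,\ \gamma t+\mu D_2,\ \mu(w-\rho),\ \lambda v-\sqrt{\mu\lambda}\,|w|\Big).$$
It vanishes at $0$ and has Lipschitz constant $O(\mu+\theta)$. Let $\tilde\rho,\tilde w,\tilde v$ be the absolute differences of $\rho,w,v$ at two points. Since $I-\operatorname{proj}_{\mathcal C}$ is firmly nonexpansive, the inner product in Definition 3 is at least
$$\mu(\tilde\rho^2-\tilde\rho\tilde w+\tilde w^2)-\sqrt{\mu\lambda}\,\tilde w\tilde v+\lambda\tilde v^2\ge0.$$
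So $F$ is monotone.

Start with $u_0=1$ and $t_0=1+c_2^2\theta^2/4$. Stage 1 lies in $\mathcal C$. At stage 2, $|u|-t=c_2^2\theta^2/4+o(\theta^2)$, so $\rho$ has a value $\rho_0\asymp\theta^2$ there. At every later stage, induction with (4) gives
$$|u|-t=-c_2^2\theta^2/4+O(\mu\theta^2)+o(\theta^2)<0.$$
Thus only stage 2 leaves $\mathcal C$. By (4) and (21),
$$r:=|u_1|=1-\lambda+O(\theta^5),\qquad t_1/t_0=1-\gamma+O(\theta^5).$$
By continuity, we can choose $\gamma$ so that $t_1/t_0=r$. The first two components of $F$ are positively homogeneous and commute with rotations of $u$. Hence, in step $n$, $\rho$ equals $\rho_0r^n$ at stage 2 and zero at the other stages.

By (4), $w_{n+1}=R(-\mu)w_n+\mu\ell_2(-\mu)\rho_0r^n$. Choose
$$w_0=\frac{\mu\ell_2(-\mu)\rho_0}{r-R(-\mu)}.$$
The stage values are then $w_n^i=r^nw_0^i$, with $w_0^i=O(\theta^2)$ and $|w_0^1|\asymp\theta^2$. With $v_0=0$, the last component satisfies
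$$v_{n+1}=R(-\lambda)v_n+\sqrt{\mu\lambda}\,r^n\sum_i\ell_i(-\lambda)|w_0^i|.$$
The sum is at least $b_1|w_0^1|-O(\lambda\theta^2)\ge c\theta^2$. At $n=\lfloor1/\lambda\rfloor$, this gives
$$v_n\ge c\theta^2\lambda^{-1/2}=c\theta^{-1/4},$$
while the starting point stays bounded as $\theta\to0$.

For a given $q$, we thus have $q$-Lipschitzian examples that amplify the initial norm by at least $4^k$, for every $k$. Rescale the $k$th example to have initial norm $2^{-k}$, and take their orthogonal sum. ∎

Theorem 15 applies to Butcher's fifth-order formula [19]. Its weights are $b=\frac1{90}(7,0,32,12,32,7)$, and its rows $(a_{ij})_{j<i}$ for $i=2,\dots,6$ are
$$\big(\tfrac14\big),\quad\big(\tfrac18,\tfrac18\big),\quad\big(0,-\tfrac12,1\big),\quad\big(\tfrac3{16},0,0,\tfrac9{16}\big),\quad\big(-\tfrac37,\tfrac27,\tfrac{12}7,-\tfrac{12}7,\tfrac87\big).$$
Here $R(z)=\sum_{k\le5}z^k/k!+z^6/640$, so $m=3$ and $\kappa=1/2880$. Both necessary conditions hold, yet the scheme is divergent.

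We now return to Problem 1. Let $S$ and $T$ be $L$-Lipschitzian pseudocontractions with $\Gamma\ne\emptyset$, and fix $u\in\mathbb H_1$. For $0\le\epsilon\le1$, define on $\mathbb H_1\times\mathbb H_2$
$$G_\epsilon(x,y)=\big(x-Sx+A^*(Ax-y)+\epsilon(x-u),\ \ y-Ty+(y-Ax)\big).$$
The term containing $\epsilon$ is the classical regularization used, for example, by Bruck [20].

**Algorithm 16.** Take one of the convergent schemes given by Theorem 13(b) or (c). Choose $\epsilon_k\in(0,1]$ and positive integers $N_k$ with $\epsilon_k\to0$ and $\epsilon_kN_k\to\infty$. Starting from any $w_0\in\mathbb H_1\times\mathbb H_2$, obtain $w_{k+1}$ from $w_k$ by $N_k$ steps of the scheme with $F=hG_{\epsilon_k}$.

**Theorem 17.** *There is $q_1>0$, depending only on the scheme, such that if $0<h\le q_1/(L+\|A\|^2+3)$, then $w_k$ converges strongly to $(x^*,Ax^*)$, where $x^*=\operatorname{proj}_\Gamma(u)$.*

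*Proof.* The operator $G_\epsilon$ is $(L+\|A\|^2+3)$-Lipschitzian. For $w-w'=(x,y)$,
$$\langle G_\epsilon w-G_\epsilon w',w-w'\rangle\ge\epsilon\|x\|^2+\|Ax-y\|^2\ge c\epsilon\|w-w'\|^2,\tag{22}$$
where $c>0$ depends only on $\|A\|$. Comparing a zero of $G_0$ with $(x^*,Ax^*)$ in (22) shows that the zeros of $G_0$ are exactly the pairs $(x,Ax)$ with $x\in\Gamma$.

By (22), $G_{\epsilon_k}$ has a unique zero $z_k=(\xi_k,\xi_k')$. Pairing $G_{\epsilon_k}z_k=0$ with $z_k-(x^*,Ax^*)$ gives
$$\|A\xi_k-\xi_k'\|^2+\epsilon_k\langle\xi_k-u,\xi_k-x^*\rangle\le0.$$
Hence $\|\xi_k-u\|\le\|x^*-u\|$, $A\xi_k-\xi_k'\to0$ and $G_0z_k\to0$. By Lemma 7, every weak cluster point of $\xi_k$ lies in $\Gamma$, and the norm bound forces it to be $x^*$. The same bound gives convergence in norm. So $z_k\to(x^*,Ax^*)$.

Consider the inner orbit from $x_0=w_k$ to $x_{N_k}=w_{k+1}$. For small $q_1$, we have $\|y_n^i-z_k\|\ge\frac12\|x_n-z_k\|$. Also (16), started at step $n$, gives $\|w_{k+1}-z_k\|^2\le2\|x_n-z_k\|^2$. Inserting these bounds and (22) into (16), we obtain
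$$\|w_{k+1}-z_k\|^2\le\frac{16}{ch\epsilon_kN_k}\|w_k-z_k\|^2.$$
The factor tends to zero and $z_k$ converges, so $w_k$ has the same limit. ∎

**Remark 18.** The step bounds come from compactness arguments, and we give no numerical values for them. High order refers to accuracy in following the flow, and we do not claim that it speeds up the approach to a fixed point. Among uncorrected schemes with $b\ge0$, $\kappa>0$, $m\ge3$ and a zero weight, both convergence and divergence occur, by Corollary 14 and Theorem 15. We do not decide every individual scheme in that class: the absence of an obstruction is proved only to be sufficient.
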